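# Closed-Loop Sensing of Social Networks with Two Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many steady states of the DeGroot model are needed to reconstruct a directed social network when the stubborn agents can be repositioned between discussions. Suppose that each of $n$ ordinary agents gives weight at least $\tau$ to the stubborn agent it hears. We prove that two stubborn agents and $k\,\mathrm{polylog}(n/\tau)$ discussions suffice to recover every row of the trust matrix, in polynomial time, up to a constant multiple of its best $k$-term approximation error and an inverse-polynomial additive term. Nothing is assumed about topology or reciprocity, and inverse-polynomial observation errors are tolerated. In contrast, every scheme that fixes its placements in advance needs $\Omega(\min\{n,1/\tau\})$ discussions, already for $k=1$. The upper bound rests on a steering theorem that needs no sparsity: for an unknown directed Laplacian $L$, polylogarithmically many solves with $I+L$, and none with its transpose, suffice to multiply a vector by $I+L$.

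**Index Terms.** Adaptive sensing, DeGroot model, directed Laplacian, sparse recovery, stubborn agents, system identification.

## I. Introduction

The equilibria of a networked system are often much easier to observe than its transients. This has motivated methods, in both the social sciences and biology, that infer a network from its steady-state response to external inputs. Each steady state costs a full experiment, so the central question is how few experiments are enough.

Wai, Scaglione and Leshem [1] posed this question for the DeGroot model [2], with stubborn agents as the inputs. They showed that a sparse network is determined by its steady states when the stubborn agents are placed at random. Their guarantee concerns an $\ell_0$ program with exact data. Its hypothesis on the weights also forces every ordinary agent to give more than half of its relative trust to the stubborn agents.

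Later work obtained guarantees for $\ell_1$ recovery under a first-order approximation [3], and for the Friedkin–Johnsen model with random prejudices [4]; see the survey [5]. The sample bounds in [4] deteriorate as the agents become less attached to their inputs. Experiment design for related models is discussed in [6], [7].

The difficult regime is that of weak trust, in which people listen mainly to each other. The network then smooths the inputs, and the regression matrix, which the network itself produces, becomes badly conditioned. We show that this is an information-theoretic obstacle for every design fixed in advance, and that feedback removes it. The results are as follows.

- **Sensing (Theorem 1).** Two stubborn agents, repositioned adaptively, attain the usual compressed sensing guarantee on every row of an arbitrary trust matrix with $k\,\mathrm{polylog}(n/\tau)$ discussions.
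- **Steering (Theorem 2).** After polylogarithmically many discussions, an unknown network can be driven to any reachable opinion profile. This holds for dense networks too, although they cannot be identified from so little data.
- **Necessity of feedback (Theorem 3).** Without adaptation, the sensing guarantee requires $\Omega(\min\{n,1/\tau\})$ discussions. For $\tau=1/n$ the gap is exponential.

The closest result to Theorem 2 is that of Jambulapati, Shiragur and Sidford [8], [9]. They recover a spectral approximation of a *symmetric* M-matrix from polylogarithmically many products with its inverse, and their argument uses the semidefinite order. Solvers for directed Laplacians [10] work with the explicit matrix and rescale it by a stationary distribution. An experimenter has neither tool, since influence is not reciprocal and cannot be run backwards. The missing transpose is a serious restriction in general: without it, solving a linear system takes $\Omega(n)$ products even for an orthogonal matrix [11].

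Our substitute for symmetry is a maximum principle for Gaussian opinion profiles (Lemma 1), combined with a stability argument that applies it to all rounds of a feedback loop at once (Proposition 1). The other ingredients adapt known ideas. The loop is a form of iterative learning control [12]. The regression uses Cauchy sketches, as in $\ell_1$ subspace embedding and low-rank approximation [13], [14], together with a Gaussian embedding lemma [15]. The continuation through regularized matrices follows [8], [16].

Section II describes the model and Section III states the main results. Section IV constructs the procedure and Section V concludes. The proofs are in the appendices.

***Notation:*** For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. The entrywise product is $\odot$. We write $\mathrm{tail}_k(v)$ for the $\ell_1$ norm of $v$ after its $k$ largest entries in magnitude are deleted. For a scalar random variable, $\|v\|=(\mathbb E v^2)^{1/2}$, and $\mathrm{dist}$ refers to this norm. Constants in $O(\cdot)$ are absolute.

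## II. Opinion Dynamics Model

There are $n\ge2$ ordinary agents, with trust matrix $D\in\mathbb R^{n\times n}$ whose rows are $d_1,\dots,d_n$. Two stubborn agents hold the opinions $+1$ and $-1$. Before each discussion the experimenter chooses a *placement* $z\in\{\pm1\}^n$, which specifies the stubborn agent heard by each ordinary agent. The opinions follow

$$y(t+1)=Dy(t)+\mathrm{Diag}(b)\,z,\qquad b=\mathbf 1-D\mathbf 1 .$$

This formalizes the suggestion in [1, Remark 4] that a few mobile stubborn agents could replace many fixed ones. It is also the Friedkin–Johnsen model with prejudices $z$.

**Assumption 1.** *The matrix $D$ is nonnegative with zero diagonal, and $b_i\ge\tau$ for all $i$, where $\tau\in(0,1/4]$ is known. The weights $D$ and $b$ are unknown and do not depend on the placement.*

The zero diagonal is a normalization, because steady states do not reveal self-trust [1, Lemma 1]. The steady state is $Gz$, where

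$$G=A^{-1},\qquad A=\mathrm{Diag}(b)^{-1}(I-D).$$

**Assumption 2.** *A discussion returns $\hat y$ with $\|\hat y-Gz\|_\infty\le\nu$. The error may depend arbitrarily on the network and on everything that has happened so far.*

A *directed Laplacian* is a matrix $L$ with $(Ly)_i=\sum_{j\ne i}w_{ij}(y_i-y_j)$ and $w_{ij}\ge0$. For such $L$, the matrix $(I+L)^{-1}$ is row stochastic. Indeed, $P=I-L/\alpha$ is stochastic for large $\alpha$, and $(I+L)^{-1}=\sum_{r\ge0}\alpha^r(1+\alpha)^{-r-1}P^r$.

**Definition 1.** *Let $W=\lceil2/\tau\rceil$. The class $\mathcal M$ consists of the matrices $M=I+L$, with $L$ a directed Laplacian, such that $\|M\|_\infty=1+2\max_i\sum_jw_{ij}\le W$.*

We have $A\in\mathcal M$, with weights $w_{ij}=D_{ij}/b_i$.

**Definition 2.** *An $\epsilon$-oracle for a matrix $M$ returns, for any input $x$, a vector within $\epsilon\|x\|_\infty$ of $Mx$ in the norm $\|\cdot\|_\infty$.*

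**Observation 1.** *If $\nu\le\epsilon_0/2$, then $R=\lceil\log_2(2/\epsilon_0)\rceil$ discussions implement one call to an $\epsilon_0$-oracle for $G$.*

To see this, write $x/\|x\|_\infty$ as $\sum_{r=1}^R2^{-r}z_r$, with $z_r\in\{\pm1\}^n$, plus a remainder of norm at most $2^{-R}$. Then combine the $R$ observations linearly and use $\|G\|_\infty=1$. We refer to one such call as a *probe*.

## III. Social Network Sensing via Feedback

Fix an accuracy $\eta\in(0,1/8]$ and put $\ell=\log(n/(\tau\eta))$. Running times count arithmetic operations and random draws. The linear programs that arise are solved on rational data of polynomial length.

### A. Recovery and Steering Guarantees

**Theorem 1.** *There are absolute constants $C_0,C_1$ and a randomized adaptive procedure with the following property. Let $1\le k<n$, and let Assumptions 1 and 2 hold with $\nu\le(\tau\eta/n)^{C_1}$. The procedure uses*

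$$O(k\ell^3+\ell^{14})$$

*discussions and time polynomial in $n$ and $\ell$. With probability at least $1-n^{-2}$, its output satisfies*

$$\|\hat d_i-d_i\|_1\le C_0\,\mathrm{tail}_k(d_i)+\eta\qquad\text{for all }i. \tag{1}$$

In particular, the row of every agent with at most $k$ neighbors is recovered to accuracy $\eta$, even if the rest of the network is dense. Each discussion contributes one linear equation per row, so the linear dependence on $k$ matches the number of unknowns.

The proof, in Appendix E, drives the network to steady states that form a good compressed sensing matrix. This is done with the feedback loop

$$u_0=0,\qquad u_{t+1}=u_t+\hat A_t\,(x-\hat y_t), \tag{2}$$

where $x$ is the target, $\hat y_t$ is the result of a probe at $u_t$, and the matrices $\hat A_t$ are *gains*.

**Theorem 2.** *There is an absolute constant $C_2$ such that the following holds under Assumptions 1 and 2 with $\nu\le(\tau\eta/n)^{C_2}$. A randomized calibration with $O(\ell^{14})$ discussions and polynomial time produces $T=O(\ell)$ gains $\hat A_0,\dots,\hat A_{T-1}\in\mathcal M$. With probability at least $1-1/(2n^2)$, the loop (2) satisfies*

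$$\|u_T-Ax\|_\infty\le\eta\|x\|_\infty\qquad\text{for all }x\in\mathbb R^n$$

*and all admissible observation errors. One run of the loop uses $O(\ell^2)$ discussions.*

Since $G$ is stochastic, it follows that $\|Gu_T-x\|_\infty\le\eta\|x\|_\infty$. The calibration is described in Section IV and analyzed in Appendices A–D.

### B. Limits of Placements Fixed in Advance

A *nonadaptive scheme* draws a matrix $Z\in\mathbb R^{n\times K}$, $K\ge1$, independently of the network. It observes $GZ$ exactly and may use unlimited computation.

**Theorem 3.** *Let $C_0\ge1$ be any constant. Suppose that, for every network satisfying Assumption 1, a nonadaptive scheme achieves (1) with $k=1$ and $\eta=1/8$ with probability at least $2/3$. Then*

$$K>\min\Big\{\frac{n-1}{40},\ \frac1{15000\,C_0\,\tau}\Big\}.$$

The proof is in Appendix F.

**Remark 1.** Theorem 3 covers the architecture of [1]. Place $K$ stubborn agents once, and let agent $i$ divide its weight $b_i$ among them according to row $i$ of a stochastic matrix $Z$. Every subsequent steady state is determined by $GZ$. The bound therefore applies to the number of stubborn agents, however many discussions are held.

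**Remark 2.** If all rows are exactly $k$-sparse and the data are exact, then $O(k)$ generic real inputs identify the network by exhaustive search over supports. In that special case Theorem 1 contributes the polynomial running time. Theorem 3 shows that once weak ties are present, no amount of computation can replace feedback.

**Remark 3.** The admissible error $\nu$ must shrink with $\tau$. If agent $a$ gives weight $1-\tau$ to agent $o$, their steady-state opinions never differ by more than $2\tau$. Errors of order $\tau$ can then conceal which of the two a third agent follows.

## IV. Implementation of Closed-Loop Sensing

We first calibrate a loop for a general $M\in\mathcal M$, assuming oracles for both $M^{-1}$ and $M$. Section IV-C removes the need for the second oracle. Throughout, $w_{ij}$ are the weights of $M$, and

$$q=\lceil\log_2(8n)\rceil,\qquad \kappa=\big\lceil10\sqrt{2\ln(4n)}\,\big\rceil .$$

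### A. Training the Feedback Loop

Let $y$ be a centered Gaussian vector in $\mathbb R^n$. Its coordinates span a Euclidean space $\mathcal H(y)$ of random variables. The *spread* of $y$ at agent $i$ is

$$\Phi_i(y)=\min_{H\subseteq\mathcal H(y),\ \dim H\le q}\ \sum_{j\ne i}w_{ij}\,\mathrm{dist}(y_i-y_j,H).$$

It measures the disagreement between agent $i$ and its neighbors that remains after $q$ common factors are removed. The spread can be much larger than the input $(My)_i$, because disagreements cancel in the latter. However, this cannot happen at every agent.

**Lemma 1.** *For every $M\in\mathcal M$ and every centered Gaussian vector $y$, there is an agent $i$ such that*

$$\Phi_i(y)+\max_j\|y_j\|\le\kappa\,\|(My)_i\| .$$

Given gains $\hat M_0,\hat M_1,\ldots\in\mathcal M$, put $E_t=I-\hat M_tM^{-1}$. We train the gains on the following process, where the $\xi_t$ are independent standard Gaussian vectors:

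$$f_0=\xi_0,\qquad y_t=M^{-1}f_t,\qquad f_{t+1}=2(f_t-\hat M_ty_t)+\xi_{t+1}. \tag{3}$$

Thus the prediction error of one round is doubled and fed back as the next input. Regarding the gains as fixed matrices, we call $\hat M_t$ *accurate* if

$$\big\|[(M-\hat M_t)y_t]_i\big\|\le\frac{\Phi_i(y_t)+1}{4\kappa}\qquad\text{for all }i. \tag{4}$$

Condition (4) does not make an individual $E_t$ a contraction. It nevertheless makes the products decay geometrically.

**Proposition 1.** *Let $t\le T$ and $\Lambda=2\kappa W\sqrt{n(T+1)}$. If $\hat M_0,\dots,\hat M_{t-1}$ are accurate, then*

$$\|E_{t-1}\cdots E_s\|_\infty\le\Lambda\,2^{-(t-s)}\qquad\text{for }0\le s\le t. \tag{5}$$

### B. Fitting a Gain by Linear Programming

Fix a centered Gaussian vector $y$ and an agent $i$. Put $\gamma_j=y_i-y_j$ for $j\neq i$, and $a=\sum_jw_{ij}\gamma_j=(My)_i-y_i$. The subspace that attains $\Phi_i(y)$ is unknown. To find a substitute, draw *masks* $c_1,\dots,c_p\in\mathbb R^n$ with independent standard Cauchy entries, and set

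$$h_r=\sum_{j\ne i}w_{ij}c_{rj}\gamma_j=\big[M(c_r\odot y)-y\odot Mc_r\big]_i . \tag{6}$$

The second expression shows that the same products with $M$ serve all agents at once.

Take $m$ independent samples of $y$, independent of the masks. For $v\in\mathcal H(y)$, let $Sv\in\mathbb R^m$ list the sampled values of $v$, multiplied by $\sqrt{\pi/2}/m$. Suppose that we have data satisfying

$$\|\tilde\gamma_j-S\gamma_j\|_1,\ \ \|\tilde a-Sa\|_1,\ \ \|\tilde h_r-Sh_r\|_1\ \le\ \delta/W\qquad\text{for all }j,r. \tag{7}$$

We solve the linear programs

$$\rho_j=\min_{\theta\in\mathbb R^p}\Big\|\tilde\gamma_j-\sum_r\theta_r\tilde h_r\Big\|_1+\|\theta\|_1, \tag{8}$$

and then take the weights $(\hat w_{ij})_{j\ne i}$ of the gain to be a solution of

$$\min_{v\ge0}\ \sum_j\rho_jv_j\quad\text{s.t.}\quad 1+2\sum_jv_j\le W,\quad\Big\|\sum_jv_j\tilde\gamma_j-\tilde a\Big\|_1\le2\delta . \tag{9}$$

**Proposition 2.** *Let $\beta\in(0,1/2]$ and, for a sufficiently large absolute constant $C$, let*

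$$Q=145q^2,\qquad\delta=\frac1{56\kappa Q},\qquad p=q\lceil\log_2(1/\beta)\rceil,\qquad m=\lceil Cp/\delta^2\rceil .$$

*With probability at least $1-2\beta$ over the masks and samples, the following holds for all data satisfying (7). Problem (9) is feasible, and each of its solutions obeys*

$$\Big\|\sum_j(\hat w_{ij}-w_{ij})\gamma_j\Big\|\le\frac{\Phi_i(y)+1}{4\kappa}.$$

Here the norm is that of $\mathcal H(y)$, with $\hat w_{ij}$ regarded as fixed coefficients. The conclusion is exactly row $i$ of (4).

### C. Calibration from Steady States Alone

The quantities (6) require products with $M$, which the loop is itself meant to supply. We resolve this by continuation. For $\mu\in[0,1]$ define

$$G_\mu=(1-\mu)G+\mu I,\qquad M_\mu=G_\mu^{-1}.$$

Then $M_1=I$ and $M_0=A$, and one probe gives a product with any $G_\mu$. Appendix D shows that $M_\mu\in\mathcal M$.

Set $\mu_j=(3/4)^j$ for $0\le j<J$, where $\mu_{J-1}$ is the first term that is at most $1/(2W)$, and set $\mu_J=0$. An oracle for $M_{\mu_{j-1}}$ yields one for $M_{\mu_j}$ by $O(\ell)$ steps of

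$$u\leftarrow u+M_{\mu_{j-1}}(x-G_{\mu_j}u),\qquad\text{starting from }u=0. \tag{10}$$

**Algorithm 1 (Calibration).**

1. Start from the exact oracle for $M_{\mu_0}=I$.
2. For $j=1,\dots,J$, put $M=M_{\mu_j}$ and do the following.
   - For $t=0,\dots,T-1$, run (3) up to time $t$ on $m$ fresh noise sequences, using probes to apply $M^{-1}$. Draw $p$ fresh masks and evaluate (6) through (10). Solve (8)–(9) for every agent to obtain $\hat M_t$. Abort if a program is infeasible.
   - Adopt the loop (2), with gains $\hat M_t$ and with $G_{\mu_j}$ in place of $G$, as the oracle for $M_{\mu_j}$.
3. Return the gains of level $J$.

A trained loop uses $T$ probes and never calls an earlier level. The costs of the levels therefore add rather than multiply.

## V. Conclusions

When trust in the stubborn agents is as small as $1/n$, every placement fixed in advance needs a linear number of experiments to find each agent's dominant tie. Two stubborn agents guided by feedback need polylogarithmically many, on every directed network. The reason is that a network can be steered long before it can be identified.

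The result is asymptotic. We have not optimized the exponent of $\ell$, and we make no claim that Algorithm 1 is practical as it stands. It remains open how small this exponent can be, how many rounds of adaptation are necessary, and whether the dependence on $\tau$ can be removed altogether for exact data.

## Appendix A: Proof of Lemma 1

Put $f=My$ and $\sigma=\max_j\|y_j\|$. We may assume $\sigma>0$. A standard normal variable exceeds $1/2$ with probability greater than $1/4$. Hence there is an $i$ for which the event

$$\mathcal E=\{\,y_i=\max_jy_j\ge\sigma/2\,\}$$

has probability at least $1/(4n)$. For $v\in\mathcal H(y)$ define $N(v)=\mathbb E[\,|v|\mid\mathcal E]$.

No cancellation occurs on $\mathcal E$, where $f_i=y_i+\sum_jw_{ij}|y_i-y_j|$. By Jensen's inequality, for $\lambda>0$,

$$\exp(\lambda\,\mathbb E[f_i\mid\mathcal E])\le4n\,\mathbb E e^{\lambda f_i}=4n\exp(\lambda^2\|f_i\|^2/2).$$

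Optimizing over $\lambda$ gives

$$\sigma/2+\sum_jw_{ij}N(y_i-y_j)\le\mathbb E[f_i\mid\mathcal E]\le\sqrt{2\ln(4n)}\,\|f_i\|. \tag{11}$$

We now construct a subspace $H$ of dimension at most $q$ such that

$$\mathrm{dist}(v,H)\le10N(v)\qquad\text{for all }v\in\mathcal H(y). \tag{12}$$

Start from $H=\{0\}$. While (12) fails, choose $v$ with $\mathrm{dist}(v,H)=1$ and $N(v)<1/10$, and add it to $H$.

Suppose that $v_1,\dots,v_r$ have been chosen. Their Gram determinant is $1$, so their joint Gaussian density is at most $(2\pi)^{-r/2}$. By Markov's inequality, $\sum_s|v_s|\le r/5$ holds with conditional probability at least $1/2$ given $\mathcal E$. The $\ell_1$ ball of radius $r/5$ in $\mathbb R^r$ has volume $(2r/5)^r/r!\le(2e/5)^r$. Therefore

$$\frac1{8n}\le\Big(\frac{2e}{5\sqrt{2\pi}}\Big)^r\le2^{-r}.$$

The construction thus stops with $r\le q$. Combining (11) and (12) gives $\Phi_i(y)+5\sigma\le\kappa\|f_i\|$. **Q.E.D.**

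## Appendix B: Proof of Proposition 1

Let $y_0',\dots,y_t'$ be independent, with $y_s'$ distributed as $y_s$. Put $\bar y=\sum_{s=0}^ty_s'$ and $\bar f=M\bar y$. We first show that, for every $i$,

$$\sum_{s=0}^t\Phi_i(y_s)^2\le\Phi_i(\bar y)^2. \tag{13}$$

The spaces $\mathcal H(y_s')$ are mutually orthogonal. Let $H$ attain $\Phi_i(\bar y)$, and let $H_s$ be its orthogonal projection onto $\mathcal H(y_s')$, so that $\dim H_s\le q$. Write $\Delta_{sj}=\mathrm{dist}(y'_{s,i}-y'_{s,j},H_s)$. Orthogonality gives $\mathrm{dist}(\bar y_i-\bar y_j,H)^2\ge\sum_s\Delta_{sj}^2$. By Minkowski's inequality,

$$\Phi_i(\bar y)\ge\sum_jw_{ij}\Big(\sum_s\Delta_{sj}^2\Big)^{1/2}\ge\Big(\sum_s\Big(\sum_jw_{ij}\Delta_{sj}\Big)^2\Big)^{1/2},$$

which proves (13).

Next, $f_{s+1}=2(M-\hat M_s)y_s+\xi_{s+1}$, and the two terms are independent. By (4) and (13), for every $i$,

$$\begin{aligned}\|\bar f_i\|^2&=t+1+4\sum_{s<t}\big\|[(M-\hat M_s)y_s]_i\big\|^2\\&\le t+1+\frac1{2\kappa^2}\sum_{s<t}\big(\Phi_i(y_s)^2+1\big)\ \le\ 2(T+1)+\frac{\Phi_i(\bar y)^2}{2\kappa^2}.\end{aligned}$$

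Apply Lemma 1 to $\bar y$. At the agent $i$ that it provides, the last term is at most $\|\bar f_i\|^2/2$, so $\|\bar f_i\|\le2\sqrt{T+1}$. The lemma then also gives

$$\max_j\|\bar y_j\|\le2\kappa\sqrt{T+1}.$$

The same bound holds for the coordinates of $y_t$. Hence every coordinate of $f_t=My_t$ has norm at most $2\kappa W\sqrt{T+1}$.

Finally, (3) gives

$$f_t=\sum_{s=0}^t2^{t-s}E_{t-1}\cdots E_s\,\xi_s. \tag{14}$$

The $\xi_s$ are independent standard Gaussian vectors. So each row of each matrix $2^{t-s}E_{t-1}\cdots E_s$ has Euclidean norm at most $2\kappa W\sqrt{T+1}$, and therefore $\ell_1$ norm at most $\Lambda$. **Q.E.D.**

## Appendix C: Proof of Proposition 2

Write $w_j=w_{ij}$, $\hat w_j=\hat w_{ij}$ and $\Phi=\Phi_i(y)$. The first part of the proof shows that the $h_r$ span a nearly optimal subspace. The second part shows that the samples preserve the relevant distances. Define

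$$\rho_j^0=\min_{\theta\in\mathbb R^p}\Big\|\gamma_j-\sum_r\theta_rh_r\Big\|+\|\theta\|_1 .$$

**Lemma 2.** *With probability at least $1-\beta$ over the masks, $\sum_jw_j\rho_j^0\le Q(\Phi+1)$.*

**Proof.** Additional masks can only decrease $\rho_j^0$. It therefore suffices to show that one batch of $q$ masks succeeds with probability at least $1/2$.

Decompose $w_j\gamma_j=\alpha_j+\alpha_j^\perp$ orthogonally along a subspace attaining $\Phi$, so that $\sum_j\|\alpha_j^\perp\|=\Phi$. Let $F$ be the span of the $\alpha_j$ and let $q'=\dim F\le q$. If $q'=0$, take $\theta=0$. Otherwise, for $r\le q'$ write

$$h_r=g_r+g_r^\perp,\qquad g_r=\sum_jc_{rj}\alpha_j,\qquad g_r^\perp=\sum_jc_{rj}\alpha_j^\perp.$$

The $g_r$ are independent and have densities on $F$, so almost surely they form a basis. Let $\phi_1,\dots,\phi_{q'}$ be the dual basis. Then

$$w_j\gamma_j-\sum_r\phi_r(\alpha_j)h_r=\alpha_j^\perp-\sum_r\phi_r(\alpha_j)g_r^\perp .$$

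Put $U_r=\sum_j|\phi_r(\alpha_j)|$ and $V_r=\|g_r^\perp\|$. Since $\rho_j^0$ is positively homogeneous in $\gamma_j$, we obtain

$$\sum_jw_j\rho_j^0\le\Phi+\sum_{r\le q'}U_r(V_r+1). \tag{15}$$

Recall that $\sum_jc_{rj}x_j$ is distributed as $\|x\|_1$ times a standard Cauchy variable $c$. Also, $|c|$ and $1/|c|$ have the same law, with $\Pr(|c|>s)\le2/(\pi s)$.

To bound $U_r$, condition on the other masks. Let $\psi\ne0$ be a linear functional on $F$ that vanishes on every $g_{r'}$ with $r'\ne r$. Then $\phi_r=\psi/\psi(g_r)$, so

$$U_r=\frac{\sum_j|\psi(\alpha_j)|}{|\sum_jc_{rj}\psi(\alpha_j)|}$$

is distributed as $1/|c|$. Thus $\Pr(U_r>s)\le1/s$.

To bound $V_r$, let $\zeta$ be an independent standard Gaussian vector of the Euclidean space $\mathcal H(y)$. For fixed $v$ we have $\Pr(|\langle\zeta,v\rangle|\ge\|v\|/2)\ge0.6$. Hence

$$0.6\Pr(V_r>s)\le\Pr\Big(\Big|\sum_jc_{rj}\langle\zeta,\alpha_j^\perp\rangle\Big|>\frac s2\Big)\le\frac4{\pi s}\sqrt{\frac2\pi}\,\Phi ,$$

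and so $\Pr(V_r>s)\le2\Phi/s$.

A nonnegative variable $U$ with $\Pr(U>s)\le\lambda/s$ for all $s$ satisfies $\mathbb E\min(U,s)^2\le2\lambda s$. Markov's inequality applied to these truncations gives

$$\Pr\Big(\sum_rU_r^2>s^2\Big)\le\frac{2q}s,\qquad\Pr\Big(\sum_rV_r^2>s^2\Phi^2\Big)\le\frac{4q}s .$$

The second bound is trivial when $\Phi=0$. Take $s=12q$. With probability at least $1/2$ neither event occurs. By the Cauchy–Schwarz inequality, (15) is then at most $\Phi+144q^2\Phi+12q^{3/2}\le Q(\Phi+1)$. **Q.E.D.**

For the second part we use [15, Lemma 2.1]. It states that if $\mathcal K$ lies in the unit ball of a Euclidean space and $\zeta,\zeta_1,\dots,\zeta_m$ are independent standard Gaussian vectors, then with probability at least $1-2e^{-ms^2/2}$,

$$\sup_{x\in\mathcal K}\Big|\frac1m\sum_{r=1}^m|\langle\zeta_r,x\rangle|-\sqrt{\frac2\pi}\,\|x\|\Big|\le\frac4{\sqrt m}\,\mathbb E\sup_{x\in\mathcal K}|\langle\zeta,x\rangle|+s .$$

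Fix masks for which Lemma 2 holds. Put $H=\mathrm{span}(h_1,\dots,h_p)$ and $\Delta_j=\mathrm{dist}(\gamma_j,H)$, and note that $\Delta_j\le\rho_j^0$. Let $\mathcal K$ be the symmetric convex hull of the unit ball of $H$ and the normalized nonzero components of the $\gamma_j$ orthogonal to $H$. For this set, the expected supremum above is at most $\sqrt p+\sqrt{2\ln(2n)}$.

In an orthonormal basis of $\mathcal H(y)$, the samples of $y$ are independent standard Gaussian vectors. Our choice of $m$ therefore ensures that $|\|Sx\|_1-\|x\||\le\delta$ on $\mathcal K$ with probability at least $1-\beta$. On this event, by homogeneity,

$$\big|\|Sx\|_1-\|x\|\big|\le\delta\Big(\|x\|+\sum_j|v_j|\Delta_j\Big)\quad\text{whenever }x\in H+\sum_jv_j\gamma_j. \tag{16}$$

Here we used that the projection of $x$ onto $H$ has norm at most $\|x\|$.

First take $x=\gamma_j-\sum_r\theta_rh_r$. Then $\Delta_j\le\|x\|$, so (16) gives $\|x\|/2\le\|Sx\|_1\le2\|x\|$. By (7), the vector $\tilde\gamma_j-\sum_r\theta_r\tilde h_r$ is within $\delta/W+\|\theta\|_1$ of $Sx$ in $\ell_1$. It follows from (8) that

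$$\Delta_j\le2\rho_j+1/W,\qquad\rho_j\le2\rho_j^0+1/W. \tag{17}$$

Both $w$ and any feasible point of (9) have total weight at most $W/2$. By (7), the residual of $w$ in (9) is at most $\delta/2+\delta$, so $w$ is feasible. Put $\Phi'=Q(\Phi+1)\ge1$. The optimality of $\hat w$, together with (17) and Lemma 2, gives

$$\sum_j\hat w_j\Delta_j\le2\sum_jw_j\rho_j+\tfrac12\le4\Phi'+\tfrac32,\qquad\sum_jw_j\Delta_j\le\Phi'.$$

Now take $x=\sum_j(\hat w_j-w_j)\gamma_j=\sum_j\hat w_j\gamma_j-a$. Feasibility and (7) give $\|Sx\|_1\le4\delta$. By (16),

$$(1-\delta)\|x\|\le4\delta+\delta\big(5\Phi'+\tfrac32\big).$$

Hence $\|x\|\le14\delta\Phi'=(\Phi+1)/(4\kappa)$. **Q.E.D.**

## Appendix D: Proof of Theorem 2

Choose $T=O(\ell)$ so that $\Lambda W2^{-T}\le\eta/2$, and note that $J=O(\ell)$. Put

$$\beta=\frac1{6n^3TJ},\qquad X=\frac{(mT+p)n}{\beta},$$

with $p$ and $m$ as in Proposition 2. Then $p=O(\ell^2)$, $\delta^{-2}=O(\ell^5)$ and $m=O(\ell^7)$.

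All of $W,\Lambda,T,X,1/\delta,1/\eta$ are at most $e^{O(\ell)}$, and none depends on the probe accuracy $\epsilon_0$. We take $\epsilon_0=e^{-C\ell}$, with $C$ large enough for the finitely many smallness conditions below. We then choose $C_2$ so that $\nu\le\epsilon_0/2$. By Observation 1, a probe costs $O(\ell)$ discussions and gives an $\epsilon_0$-oracle for every $G_\mu$.

*Step 1: the intermediate matrices.* Write $A=I+L$, and let $R_\mu=(I+\mu L)^{-1}$, which is stochastic. Since $G_\mu=G(I+\mu L)$, for $0<\mu\le1$ we have

$$M_\mu=R_\mu A=I+\frac{1-\mu}\mu(I-R_\mu).$$

The last expression is the identity plus a directed Laplacian, and the middle one gives $\|M_\mu\|_\infty\le W$. Thus $M_\mu\in\mathcal M$. Moreover,

$$I-M_\mu G_{\mu'}=(\mu-\mu')M_\mu(I-G)=(\mu-\mu')R_\mu L .$$

Because $R_\mu L=(I-R_\mu)/\mu$, we have $\|R_\mu L\|_\infty\le\min\{W,2/\mu\}$. The choice of the $\mu_j$ therefore gives

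$$\|I-M_{\mu_{j-1}}G_{\mu_j}\|_\infty\le1/2\qquad\text{for }1\le j\le J. \tag{18}$$

We prove by induction that, outside the failure events counted in Step 5, level $j$ produces an $\eta$-oracle for $M_{\mu_j}$ that uses at most $T$ probes per call. This is trivial for $j=0$. Assume it for $j-1$ and put $M=M_{\mu_j}$.

*Step 2: a temporary oracle for $M$.* Run (10) with the available oracles on an input with $\|x\|_\infty=1$, and let $e=Mx-u$. The computed residual is $M^{-1}e-\zeta$, where $\|\zeta\|_\infty\le\epsilon_0(W+\|e\|_\infty)$. Using (18) and $\eta\le1/8$, the next error satisfies

$$\|e^+\|_\infty\le\tfrac58\|e\|_\infty+(W+\tfrac18)\|\zeta\|_\infty\le\tfrac34\|e\|_\infty+2W^2\epsilon_0,$$

provided that $16W\epsilon_0\le1$. After $O(\ell)$ steps we have a $9W^2\epsilon_0$-oracle for $M$. It uses $O(\ell^2)$ probes per call.

*Step 3: accuracy of the gains.* Suppose that $\hat M_0,\dots,\hat M_{t-1}$ are accurate, where $t<T$, and condition on everything before round $t$. The fresh noise sequences define $m$ independent exact copies of (3) up to time $t$.

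A standard Gaussian or Cauchy variable exceeds $X$ in magnitude with probability at most $1/X$. Hence, except with probability $\beta$, all variables drawn in this round are bounded by $X$. In that case (5) and (14) give $\|f_s\|_\infty\le T\Lambda X$ for $s\le t$ in every copy.

The actual run computes $\tilde y_s=M^{-1}\tilde f_s+\zeta_s$ with $\|\zeta_s\|_\infty\le\epsilon_0\|\tilde f_s\|_\infty$. Therefore

$$\tilde f_{s+1}-f_{s+1}=2E_s(\tilde f_s-f_s)-2\hat M_s\zeta_s,$$

and (5) gives

$$\|\tilde f_s-f_s\|_\infty\le2T\Lambda W\epsilon_0\max_{s'<s}\|\tilde f_{s'}\|_\infty .$$

If $4T\Lambda W\epsilon_0\le1$, induction on $s$ shows that $\|\tilde f_s\|_\infty\le2T\Lambda X$. Thus $\tilde f_t$ and $\tilde y_t$ are within $e^{O(\ell)}\epsilon_0$ of $f_t$ and $y_t$, with an implied constant independent of $\epsilon_0$.

We form $\tilde\gamma_j$ from the values $\tilde y_{t,i}-\tilde y_{t,j}$, and $\tilde a$ from the values $\tilde f_{t,i}-\tilde y_{t,i}$. We form $\tilde h_r$ from (6), by applying the oracle of Step 2 to $c_r\odot\tilde y_t$ and to $c_r$. These inputs have norm $e^{O(\ell)}$, so every datum has error $e^{O(\ell)}\epsilon_0$. For small enough $\epsilon_0$, (7) holds with room to round the data to $O(\ell)$ bits.

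Proposition 2 and a union bound over the agents now show that $\hat M_t$ is accurate. The total conditional failure probability of the round is at most $3n\beta$.

*Step 4: the trained loop.* Suppose that all $T$ gains are accurate. Run the loop on any $x$ with $\|x\|_\infty=1$, and put $e_t=Mx-u_t$. If $\zeta_t$ is the probe error, then

$$e_{t+1}=E_te_t+\hat M_t\zeta_t,\qquad\|\zeta_t\|_\infty\le\epsilon_0\|u_t\|_\infty.$$

By (5),

$$\|e_t\|_\infty\le\Lambda W2^{-t}+2\Lambda W\epsilon_0\max_{s<t}\|u_s\|_\infty .$$

Since $\|u_t\|_\infty\le W+\|e_t\|_\infty$ and $4\Lambda W\epsilon_0\le1$, induction gives $\|u_t\|_\infty\le4\Lambda W$. Consequently,

$$\|e_T\|_\infty\le\eta/2+8\Lambda^2W^2\epsilon_0\le\eta .$$

This bound is deterministic, so it holds for all inputs and all admissible errors. The induction on $j$ is complete, and level $J$ gives the required loop for $M_0=A$.

*Step 5: probability and cost.* There are $TJ=O(\ell^2)$ rounds, so the failure probability is at most $3n\beta TJ=1/(2n^2)$. A round uses at most $mT$ probes for its samples, and $p(m+1)=O(\ell^9)$ calls to the oracle of Step 2. This amounts to $O(\ell^{11})$ probes per round. The total is $O(\ell^{13})$ probes, or $O(\ell^{14})$ discussions. Each round solves $O(n^2)$ linear programs of polynomial size. A run of the final loop uses $T$ probes, or $O(\ell^2)$ discussions. **Q.E.D.**

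## Appendix E: Proof of Theorem 1

We use a standard consequence of the restricted isometry property [17, Theorems 4.25, 6.13 and 9.2]. There is an absolute constant $C\ge1$ with the following property. Let $1\le s\le n$, and let $\Psi\in\{\pm1\}^{n\times N}$ have independent uniform entries, with $N=\lceil Cs\log(2n)\rceil$. Then, with probability at least $1-1/(2n^2)$, all $v,v'$ with $\|v'\|_1\le\|v\|_1$ satisfy

$$\|v'-v\|_1\le C\,\mathrm{tail}_s(v)+C\sqrt s\,\|\Psi^\top(v'-v)\|_\infty. \tag{19}$$

Take $s=k+1$. Apply Theorem 2 with accuracy $\eta'=\eta/(4Cn)$, which changes $\ell$ by at most a constant factor and determines $C_1$. Run the loop on each column of $\Psi$. This costs $O(N\ell^2)=O(k\ell^3)$ further discussions and gives every entry of $A\Psi$ to within $\eta'$.

Let $a_i$ be row $i$ of $A$. By linear programming, find a vector $\hat a_i$ of least $\ell_1$ norm such that $\Psi^\top\hat a_i$ agrees with the data for row $i$ to within $\eta'$ in every entry. The true row is feasible, and $\mathrm{tail}_{k+1}(a_i)\le\mathrm{tail}_k(d_i)/b_i$. By (19),

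$$\|\hat a_i-a_i\|_1\le C\,\mathrm{tail}_k(d_i)/b_i+2C\sqrt n\,\eta'.$$

Put $\hat w_{ij}=\max\{0,-\hat a_{ij}\}$ for $j\ne i$, put $\hat w_{ii}=0$, and output $\hat d_i=\hat w_i/(1+\|\hat w_i\|_1)$. The true weights satisfy $d_i=w_i/(1+\|w_i\|_1)$ and $1+\|w_i\|_1=1/b_i$. Hence

$$\|\hat d_i-d_i\|_1\le2b_i\|\hat w_i-w_i\|_1\le2b_i\|\hat a_i-a_i\|_1\le2C\,\mathrm{tail}_k(d_i)+\eta .$$

This is (1) with $C_0=2C$. The two failure probabilities sum to at most $n^{-2}$. **Q.E.D.**

## Appendix F: Proof of Theorem 3

Suppose that $K$ is at most the stated minimum. Put $N=40K\le n-1$ and $h=1/(8C_0N)$. Let $g(x)=\sqrt{2/h}\,\sin(\pi x/h)$ on $[0,h]$, and let $g=0$ elsewhere.

We draw a random network independently of $Z$. Choose distinct agents $a,o\in\{1,\dots,N\}$ uniformly, a fair bit $\theta$, and independent weights $\omega_j$ with density $g^2$ for $j\in\{1,\dots,N\}\setminus\{a,o\}$. Set

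$$D_{ao}=1-\tau,\qquad D_{na}=\theta/2,\qquad D_{no}=(1-\theta)/2,\qquad D_{nj}=\omega_j,$$

and let all other entries vanish. Then $b_a=\tau$ and $b_n\ge3/8$, and every other $b_j$ equals $1$. So Assumption 1 holds.

Since $\mathrm{tail}_1(d_n)\le1/(8C_0)$, the guarantee (1) gives $\|\hat d_n-d_n\|_1\le1/4$. Comparing $\hat D_{na}$ with $\hat D_{no}$ therefore reveals $\theta$ with probability at least $2/3$. We show that this is impossible even when $a$ and $o$ are disclosed.

Let $Z_j$ and $Y_j$ be the rows of $Z$ and $Y=GZ$. Then $Y_j=Z_j$ for $j\notin\{a,n\}$, and $Y_a=Z_o+\tau(Z_a-Z_o)$. The only row that depends on $\theta$ or $\omega$ is

$$Y_n=\tfrac12(Z_n+Z_o)+\sum_j\omega_j(Z_j-Z_n)+\tfrac{\theta\tau}2(Z_a-Z_o). \tag{20}$$

Let $V\in\mathbb R^{N\times K}$ have rows $Z_j-Z_n$, and let $\Pi$ be the orthogonal projector onto its column space. Its trace is at most $K$. By Markov's inequality, $\Pi_{aa}+\Pi_{oo}\le1/2$ with probability at least $9/10$. Condition on $Z,a,o$ with this property.

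Let $P$ be the coordinate projector onto $\{a,o\}$, so that $\Pi P\Pi$ has spectral norm at most $1/2$. Let $\chi\in\mathbb R^N$ equal $1$ at $a$, $-1$ at $o$, and $0$ elsewhere. Define

$$v=(I-P)(I-\Pi P\Pi)^{-1}\Pi\chi .$$

This vector vanishes at $a$ and $o$, and $\|v\|_2\le2\sqrt2$. The vector $(I-\Pi P\Pi)^{-1}\Pi\chi$ lies in the range of $\Pi$, which gives $\Pi v=\Pi\chi$. Hence $V^\top v=V^\top\chi$, that is,

$$\sum_jv_j(Z_j-Z_n)=Z_a-Z_o .$$

By (20), the observation is thus a fixed function of $\omega+\theta\tau v/2$.

The square root of the density of $\omega$ is $\psi=\prod_jg(\omega_j)$. The function $g$ is absolutely continuous, with $\int gg'=0$ and $\int(g')^2=\pi^2/h^2$. So the derivative of $\psi$ along $v$ has $L^2$ norm $\pi\|v\|_2/h$. Total variation distance is at most the $L^2$ distance between square roots of densities. Therefore

$$d_{\rm TV}(\omega,\ \omega+\tau v/2)\le\frac{\pi\tau\|v\|_2}{2h}\le320\sqrt2\,\pi\,C_0K\tau<\frac1{10}.$$

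Including the exceptional choices of $(a,o)$, any rule guesses $\theta$ with probability at most $\frac12+\frac12(\frac1{10}+\frac1{10})<\frac23$. This is a contradiction. **Q.E.D.**

## References

[1] H.-T. Wai, A. Scaglione, and A. Leshem, "Active sensing of social networks," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, no. 3, pp. 406–419, 2016; arXiv:1601.05834.

[2] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, pp. 118–121, 1974.

[3] H.-T. Wai, A. Scaglione, U. Harush, B. Barzel, and A. Leshem, "RIDS: Robust identification of sparse gene regulatory networks from perturbation experiments," arXiv:1612.06565, 2016.

[4] C. Ravazzi, R. Tempo, and F. Dabbene, "Learning influence structure in sparse social networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 4, 2018.

[5] C. Ravazzi, F. Dabbene, C. Lagoa, and A. V. Proskurnikov, "Learning hidden influences in large-scale dynamical social networks," *IEEE Control Syst.*, vol. 41, no. 5, pp. 61–103, 2021.

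[6] J. Tegnér, M. K. S. Yeung, J. Hasty, and J. J. Collins, "Reverse engineering gene networks: Integrating genetic perturbations with dynamical modeling," *Proc. Natl. Acad. Sci. USA*, vol. 100, 2003.

[7] D. Hayden, Y. H. Chang, J. Gonçalves, and C. Tomlin, "Compressed sensing for network reconstruction," arXiv:1411.4095, 2014.

[8] A. Jambulapati, K. Shiragur, and A. Sidford, "Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices," arXiv:1812.06295, 2018.

[9] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265, 2023.

[10] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, and A. Vladu, "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," arXiv:1611.00755, 2016.

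[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[12] S. Arimoto, S. Kawamura, and F. Miyazaki, "Bettering operation of robots by learning," *J. Robotic Syst.*, vol. 1, no. 2, 1984.

[13] C. Sohler and D. P. Woodruff, "Subspace embeddings for the $L_1$-norm with applications," in *Proc. STOC*, 2011.

[14] Z. Song, D. P. Woodruff, and P. Zhong, "Low rank approximation with entrywise $\ell_1$-norm error," in *Proc. STOC*, 2017.

[15] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, vol. 51, 2014; arXiv:1111.4452.

[16] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, "Single pass spectral sparsification in dynamic streams," in *Proc. FOCS*, 2014.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
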